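# Innovations Can Be Independent of the Message: Team Games over Gaussian Channels with Measurable Feedback Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous and Ahmed show that observations and innovations carry the same information over a Gaussian channel with a Lipschitz feedback gain. We show that the loss can be total if the gain is only a bounded measurable functional of past observations, even when the channel has a unique strong solution.

Let the message be real with finite variance, and let its mean be nonzero and not an atom. We construct a two-dimensional gain of unit length for which the observations are as informative as with a constant gain, while the innovations are exactly independent of the message. Innovations strategies then do no better than open-loop strategies, for every nonnegative running cost. For Gaussian messages we prove a lower bound on the time variation of any unit gain with this property, and our gain attains it. We also prove that no unit gain can hide a signal with full support in $L^2$.

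**Index Terms.** Team Games, Innovations, Feedback Channels, Strong Solutions, Stochastic Flows.

## I. Introduction

We determine how much a team can lose by acting on its innovations instead of its observations. Both classes of strategies are introduced by Charalambous and Ahmed [1]. For a Gaussian message $\theta$ and the channel $dy=C(t,y)\theta\,dt+dB$, they show that the classes coincide when $C$ is Lipschitz with linear growth [1, Section V-A]. In Remarks 1 and 2 of [1] the distinction is accordingly set aside for distributed filtering. Since [1] works in the strong formulation, it is natural to ask whether unique strong solvability of the channel could replace the Lipschitz condition, or at least limit the loss.

Equality of the two filtrations is the innovations problem of Frost and Kailath [2]. Allinger and Mitter [3] proved it for finite-energy signals independent of the noise. Krylov [4] and Heunis and Lucic [5] treated regular models with dependence, and Üstünel [6] characterized equality by an entropy identity.

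The classical counterexample is Tsirelson's equation [7], whose consequences for filtering were developed by Beneš [8]. There the drift is a functional of the observations, so the innovations equal the noise, and equality fails because the equation has no strong solution. The recent counterexamples [9], [10] also concern uniqueness or strong solvability of the equation itself. Strict inclusion of filtrations does not by itself say how much information about a message is lost. We know of no published example of a strongly well-posed, informative channel whose innovations are independent of the message.

We have three objectives.

**(a)** Construct well-posed channels whose innovations are independent of the message, first for a bit and then for a general class of messages, which includes nondegenerate Gaussian messages with nonzero mean.

**(b)** Prove lower bounds that limit all such constructions with unit gains.

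**(c)** Compute the value of innovations strategies in the resulting team games.

Our gains depend on the past of the observations and are not Lipschitz. The examples therefore limit extensions of the equivalence in [1], and do not contradict it under its own hypotheses.

Several ingredients are borrowed. Periodic functions of difference quotients, sampled at times decreasing to zero, come from [7]; their relation to random motion on the circle is explained in [11]. Synchronization by random circle maps goes back to Antonov [12]. The new step is a rotation of the gain that preserves the law of the filter for almost every innovations path, yet synchronizes when driven by the observations or by the channel noise.

Section II gives the model, and Section III a scalar example. Section IV contains the lower bounds and the main construction. Section V applies them to team games.

## II. Team Games over Channels with Memory and Feedback

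### A. Channels and Information Structures

Let $x$ be an uncontrolled state process on $[0,T]$. Let $h$ be a real signal adapted to $x$, with $\mathbb E\int_0^Th^2dt<\infty$. Let $B$ be a standard Brownian motion in $\mathbb R^k$, independent of $x$. The channel is
$$dy(t)=C_t(y)\,h(t)\,dt+dB(t),\qquad y(0)=0.\tag{1}$$

**Definition 1.** A *unit gain* is a predictable functional $C$ on path space with values in the unit sphere of $\mathbb R^k$. A *solution* of (1) is adapted to a filtration in which $B$ is a Brownian motion and the path $x$ is measurable at time zero. The channel is *well posed* if it has a solution adapted to $(x,B)$, and every solution with the same $(x,B)$ equals it almost surely.

For any unit gain,
$$S(t):=\int_0^t\langle C,dy\rangle=\int_0^th\,dr+\beta(t),\tag{2}$$
where $\beta$ is a scalar Brownian motion independent of $x$. By Girsanov's theorem, the law of $y$ given $x$ has density
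$$\exp\Big(\int_0^Th\,dS-\frac12\int_0^Th^2dt\Big)\tag{3}$$
with respect to Wiener measure. Hence the joint law of $(x,y,B)$ is the same for all solutions, and the posterior law of $x$ depends on $y$ only through $S$. By (2), *every unit gain gives the same filtering performance as a constant gain*.

Let $\mathcal G_t^y$ be the completed observation filtration, and put $\hat h(t)=\mathbb E(h(t)\mid\mathcal G_t^y)$. The innovations process
$$I(t)=y(t)-\int_0^tC_r(y)\hat h(r)\,dr$$
is a $\mathcal G_t^y$-Brownian motion [13, Chapter 7]. Its filtration is denoted by $\mathcal G_t^I$.

### B. Pay-off and Team Values

Each of $N$ decision makers has a channel (1), with signal $h^i$, gain $C^i(y^i)$ and noise $B^i$. The state and the noises are mutually independent. Strategies are square integrable and take values in closed convex sets. The pay-off is
$$J(u)=\mathbb E\int_0^T\ell(t,x(t),u_t^1,\dots,u_t^N)\,dt.$$
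We compare four infima of $J$:

- $J^F$, over feedback strategies, with $u^i$ adapted to $y^i$;
- $J^I$, over innovations strategies, with $u^i$ adapted to $I^i$;
- $J^0$, over deterministic strategies;
- $J^c$, over feedback strategies for the constant-gain channels $dS^i=h^i\,dt+d\beta^i$.

The Brownian motions $\beta^i$ defined by (2) are independent. Therefore
$$J^F\le J^c,\qquad J^F\le J^I\le J^0.\tag{4}$$

**Problem 1.** Can well-posed unit gains give the worst possible value $J^I=J^0$, even when $J^c<J^0$?

## III. Strong Solutions and a Reflection Symmetry

We begin with a scalar channel whose innovations cannot distinguish the state from its reflection about the mean.

**Assumptions 1.** The state $x$ and its mean $\bar x$ are continuous, and $2\bar x-x$ has the same law as $x$. The signal is $h=Hx$ for a row vector $H$. With $\bar h=H\bar x$, we have $\bar h(0)\ne0$, and $h(0)/\bar h(0)$ is almost surely not an odd integer.

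**Theorem 1.** Under Assumptions 1 there is a gain with values in $\{-1,1\}$ such that (1) is well posed and $(x,I)$ has the same law as $(2\bar x-x,I)$. In particular,
$$\mathbb E(x(t)\mid\mathcal G_T^I)=\bar x(t),\qquad 0\le t\le T.$$
If $x=h=\theta$ is a fair bit in $\{0,1\}$, then $I$ is independent of $\theta$.

*Proof.* Choose $r_0\in(0,T)$ such that $\bar h$ does not vanish on $[0,r_0]$. Put $r_n=2^{-n}r_0$ for $n\ge0$, and $r_{-1}=T$. Define
$$q(z)=(-1)^{\lfloor z\rfloor},\qquad w_n=2\int_{r_{n+1}}^{r_n}\bar h\,dt.$$
On $(r_n,r_{n-1}]$ let the gain be
$$c_n(y)=q\big((y(r_n)-y(r_{n+1}))/w_n\big).$$

Solutions of (1) correspond to sequences of signs satisfying
$$c_n=q(c_{n+1}\xi_n+U_n),\qquad \xi_n=\frac1{w_n}\int_{r_{n+1}}^{r_n}h\,dt,\qquad U_n=\frac{B(r_n)-B(r_{n+1})}{w_n}.$$
Given $x$, the events $A_n=\{q(U_n+\xi_n)=q(U_n-\xi_n)\}$ are independent. The variance of $U_n$ tends to infinity, and $2\xi_n\to h(0)/\bar h(0)$. Hence
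$$\mathbb P(A_n\mid x)\longrightarrow1-\operatorname{dist}\big(h(0)/\bar h(0),\,2\mathbb Z\big)>0.$$
So infinitely many $A_n$ occur almost surely. On $A_n$ the sign $c_n$ does not depend on $c_{n+1}$. The recursion therefore has exactly one solution, and $c_n$ is determined by $(x,B)$ up to time $r_n$. This proves well-posedness.

Now set $\tilde y=y-2\int C(y)\bar h\,dt$. This changes each quotient defining $c_n$ by $\pm1$, so $C(\tilde y)=-C(y)$. Thus $y\mapsto\tilde y$ is a nonanticipative involution, and the two paths generate the same filtration. Moreover,
$$d\tilde y=C(\tilde y)(2\bar h-h)\,dt+dB,$$
so $\tilde y$ is the output for the state $2\bar x-x$. Its innovations process is
$$\tilde y-\int C(\tilde y)(2\bar h-\hat h)\,dt=y-\int C(y)\hat h\,dt=I.$$
Since $(2\bar x-x,B)$ and $(x,B)$ have the same law, so do $(2\bar x-x,I)$ and $(x,I)$. For a fair bit, this says that both values have conditional probability $1/2$ given $I$. ∎

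## IV. Independence of Innovations and Message

A reflection does not suffice to hide a Gaussian message. We first show what independence requires, and then achieve it.

### A. Necessary Conditions

**Theorem 2.** Let $C$ be a unit gain in $\mathbb R^k$, and let $y$ be any solution of (1).

**(1)** Suppose that $h=\theta\sim N(\bar\theta,\sigma^2)$ with $\sigma>0$, and that $I$ is independent of $\theta$. Then, for almost every $t$,
$$\kappa(t):=\limsup_{s\uparrow t}\frac{\mathbb E|C_t-C_s|^2}{t-s}\ \ge\ \frac1{(k-1)\,t\,(1+\sigma^2t)}.\tag{5}$$
For $k=1$ the right side is $+\infty$.

**(2)** If the law of $h$ has full support in $L^2[0,T]$, then $I$ is not independent of the path $h$.

*Proof.* **(1)** By (2) and (3), the centered filter $M(t)=\hat h(t)-\bar\theta$ satisfies
$$dM=P\langle C,dI\rangle,\qquad P(t)=\frac{\sigma^2}{1+\sigma^2t},\qquad v(t):=\mathbb EM(t)^2=\sigma^2-P(t).$$
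Independence gives $\mathbb E(M(T)^2\mid\mathcal G_T^I)=v(T)$. For every bounded $\mathcal G^I$-predictable process $K$, Itô's formula then yields
$$0=\mathbb E\Big[M(T)^2\int_0^T\langle K,dI\rangle\Big]=2\,\mathbb E\int_0^TPM\langle C,K\rangle\,dt.$$
Hence $\mathbb E(M(t)C_t\mid\mathcal G_t^I)=0$ for almost every $t$.

Fix such a $t>0$ with $\kappa(t)<\infty$. For $s<t$, put $\Gamma=C_t-C_s$ and $G=(I(t)-I(s))/\sqrt{t-s}$. Then $\mathbb E[M(t)\langle C_t,G\rangle]=0$, and the Itô isometry gives
$$-\frac{\mathbb E[M(t)\langle\Gamma,G\rangle]}{\sqrt{t-s}}=\frac1{t-s}\int_s^tP(r)\,\mathbb E\langle C_r,C_s\rangle\,dr\longrightarrow P(t)\quad\text{as }s\uparrow t.\tag{6}$$
Let $G^\perp$ be the component of $G$ orthogonal to $C_s$. Since $\langle\Gamma,C_s\rangle=-|\Gamma|^2/2$,
$$|\mathbb E[M(t)\langle\Gamma,G\rangle]|\le\|\Gamma\|_2\Big(\|M(t)G^\perp\|_2+\tfrac12\big\||\Gamma|M(t)G\big\|_2\Big).$$
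The last norm tends to zero, because $\Gamma\to0$ in $L^4$ and $M(t)G$ is bounded in $L^4$. Also $G$ is standard normal and independent of $\mathcal G_s^y$, so $\|M(t)G^\perp\|_2^2\to(k-1)v(t)$. With (6) we obtain $P(t)^2\le(k-1)v(t)\kappa(t)$. This is (5) for $k\ge2$, and a contradiction for $k=1$.

**(2)** Suppose that $I$ is independent of $h$. Let $F$ be a bounded centered function of $I$, and put $f(S)=\mathbb E(F\mid S)$. By (3), $h$ and $y$ are conditionally independent given $S$. Hence $\mathbb E(f(S)\mid h)=\mathbb E(F\mid h)=0$.

It follows that the continuous function
$$a\longmapsto\mathbb E\Big[f(\beta)\exp\Big(\int a\,d\beta-\frac12\int a^2dt\Big)\Big]$$
vanishes on the support of $h$, which is all of $L^2[0,T]$. These exponentials are total in $L^2$ of Wiener measure, so $f=0$. Thus $S$ and $I$ are independent.

The Brownian motion $\nu=S-\int\hat h\,dt$ is a function of $S$. It is therefore independent of $I$, and their quadratic covariation vanishes. But $\nu=\int\langle C,dI\rangle$, so this covariation equals $\int C\,dt$. This contradicts $|C|=1$. ∎

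Part (2) covers scalar linear diffusions with nonzero state noise. Part (1) says that a unit gain hiding a Gaussian message must fluctuate at least on the Brownian scale at almost every time.

### B. Sufficient Conditions

**Assumptions 2.** The signal is a real random variable $\theta$ with law $\mu$ and finite variance. Its mean satisfies $\bar\theta\ne0$ and $\mu(\{\bar\theta\})=0$.

**Theorem 3.** Under Assumptions 2 there is a unit gain $C$ in $\mathbb R^2$, not depending on $T$, with the following properties.

**(1)** The channel $dy=C_t(y)\theta\,dt+dB$ is well posed.

**(2)** Its innovations process is independent of $\theta$.

**(3)** If $\theta$ is Gaussian, equality holds in (5) for almost every $t$.

On an infinite horizon, (2) gives $\theta=\lim_{t\to\infty}S(t)/t$. The observations then determine the message exactly, while the entire innovations path is independent of it.

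We first describe the construction. For $t>0$ define the smooth functions
$$\Lambda(t,s)=\int e^{as-a^2t/2}\mu(da),\qquad m=\partial_s\log\Lambda,$$
$$p_t(s)=\frac{e^{-s^2/2t}}{\sqrt{2\pi t}}\,\Lambda(t,s),\qquad g=\partial_s\log p_t=m-\frac st.$$
Here $p_t$ is the density of $\theta t+\beta(t)$, and $m(t,s)$ is the posterior mean of $\theta$. The last identity is Tweedie's formula. The posterior weight of $a$ decreases with $|a-s/t|$, so
$$|g(t,s)|\le\mathbb E|\theta-s/t|\le\mathbb E|\theta|+|s|/t.\tag{7}$$

For $\phi\in\mathbb R/2\pi\mathbb Z$ write $e(\phi)=(\cos\phi,\sin\phi)$ and $e^\perp(\phi)=(-\sin\phi,\cos\phi)$. The gain will be $e(\phi)$. Starting with a planar Brownian motion $I=(I_1,I_2)$, consider $X=(S,\phi)$ satisfying
$$dS=m(t,S)\,dt+\langle e(\phi),dI\rangle,\qquad d\phi=g(t,S)\langle e^\perp(\phi),dI\rangle\tag{8}$$
between the following deterministic jump times.

Put $t_n=2^{-n}$. For $n\ge4$, divide the *block* $[t_n,t_{n-1}]$ into $n$ equal *stages*. End each stage with $n$ consecutive *windows* of length $\Delta=4^{-n}$. They fit because $n^2\le2^n$. Put $R=n^{1/4}$. At the right endpoint $r$ of each window, set
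$$\phi(r)=\phi(r-)+\frac14\sum_{i=1}^2\sin\frac{I_i(r)-I_i(r-\Delta)}{R\Delta}.\tag{9}$$
From any initial time $t_L$, the system (8)–(9) has a unique strong solution. By (7), it does not explode.

Equation (8) is what hides the message. The jumps (9) will make the gain a function of the observations. Let
$$\rho_t(ds,d\phi)=p_t(s)\,ds\,\frac{d\phi}{2\pi}.$$

**Lemma 1.** If $X(t_L)$ has law $\rho_{t_L}$ and is independent of $I$, then for each $t\ge t_L$, $X(t)$ has law $\rho_t$ and is independent of the whole path $I$.

*Proof.* The diffusion vector fields in (8) are $V_i=e_i\partial_s+ge_i^\perp\partial_\phi$. Since $\partial_\phi e=e^\perp$ and $\partial_\phi e^\perp=-e$,
$$\operatorname{div}(p_tV_i)=(\partial_sp_t-gp_t)e_i=0,\qquad \sum_i(V_i\cdot\nabla)V_i=g\,\partial_s.$$
The Stratonovich drift is therefore $V_0=(m-g/2)\partial_s$. The forward equation $\partial_tp=\frac12\partial_s^2p-\partial_s(mp)$ becomes
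$$\partial_tp_t+\operatorname{div}(p_tV_0)=0.$$

Consider an interval $[r,t]$ without jumps. An equation with smooth coefficients generates almost surely a diffeomorphism $\Phi$ from the open set of unexploded initial points onto an open set [14, Chapter 4]. By nonexplosion and Fubini's theorem, its domain has full measure almost surely. The Stratonovich chain rule and Liouville's formula, with the identities above, give
$$p_t(\Phi)\det D\Phi=p_r.$$
So $\Phi$ maps $\rho_r$ to the restriction of $\rho_t$ to the range of $\Phi$. This image has mass one, and hence equals $\rho_t$.

The map $\Phi$ depends only on $I$. Each jump (9) is a rotation through an angle that depends only on $I$, and so preserves $\rho_t$. Thus the conditional law of $X(t)$ given $I$ is $\rho_t$. ∎

By Lemma 1, the laws obtained for different $L$ are consistent. Kolmogorov's theorem gives a probability $\mathbb P$ and a process $(X,I)$ satisfying (8)–(9) on $(0,\infty)$. The process $I$ is Brownian in the joint filtration, and each $X(t)$ is independent of $I$.

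The process $S$ has marginals $p_t$ and solves $dS=m\,dt+d\nu$, where $\nu=\int\langle e(\phi),dI\rangle$ is Brownian. The process $\theta t+\beta(t)$ has the same marginals and solves the same equation with its own innovations. The two therefore have the same law. In particular $S(0+)=0$ and $\mathbb E\,m(t,S(t))^2\le\mathbb E\theta^2$. Define
$$y(t)=I(t)+\int_0^tm(r,S)\,e(\phi)\,dr.\tag{10}$$

For $a\in\mathbb R$, Itô's formula gives
$$\mathcal E_t(a):=\frac{e^{aS(t)-a^2t/2}}{\Lambda(t,S(t))}=\exp\Big(\int_0^t(a-m)\,d\nu-\frac12\int_0^t(a-m)^2dr\Big).$$
This has mean one, because $S(t)$ has density $p_t$. Under the equivalent probability $\mathbb P^a=\mathcal E_T(a)\mathbb P$, the process
$$W=y-a\int e(\phi)\,dt\tag{11}$$
is Brownian on $[0,T]$. In terms of $W$, the system consists of
$$dS=a\,dt+\langle e(\phi),dW\rangle,\qquad d\phi=g(t,S)\langle e^\perp(\phi),dW\rangle,\tag{12}$$
together with the jumps (9), computed from
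$$dI=dW+(a-m(t,S))\,e(\phi)\,dt.\tag{13}$$

The next lemma shows that, in this form, the system forgets its initial condition.

**Lemma 2.** Let $a\ne\bar\theta$. Let $X^L$ solve (9), (12), (13), driven by $W$ and started from $(0,0)$ at time $t_L$. Then, for every $t\in(0,T]$, $X^L(t)\to X(t)$ in $\mathbb P^a$-probability as $L\to\infty$.

*Proof.* We work under $\mathbb P^a$ and take $n$ large. The positive constants $c,\gamma$ depend only on $a$ and $\mu$. The symbol $\varepsilon_n$ denotes a quantity at most $ce^{-\gamma n}$. All three may change from line to line.

*Step 1: Localization.* In block $n$, restrict attention to $|s|\le n^{1/4}\sqrt{t_n}$. Jensen's inequality gives $\Lambda\ge1/2$ there. The derivative $\partial_sm$ is the posterior variance, so
$$0\le\partial_sm\le2e^{s^2/2t}\,\mathbb E\theta^2\le ce^{\sqrt n/2}.\tag{14}$$
Since $m(t,0)\to\bar\theta$ as $t\to0$, we have on this region
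$$\sup|m-\bar\theta|\to0,\qquad |g|\le cn^{1/4}t_n^{-1/2},\qquad|\partial_sg|\le2/t_n.\tag{15}$$
Clip the argument $s$ of $m$ and $g$ to this region, so that these bounds hold globally.

Let $(S,\phi)$ and $(S',\phi')$ now denote the solutions of the clipped system started at $t_L$ from $X(t_L)$ and $(0,0)$. By (12) and the Brownian maximal inequality, they agree with $X$ and $X^L$ up to time $t_j$, except on an event of probability at most
$$\delta_j=c\sum_{n>j}e^{-\sqrt n/16}.$$
This bound is uniform in $L>j$ and tends to zero as $j\to\infty$.

In block $n$ write
$$z=\frac{S-S'}{\sqrt{t_n}},\quad D=\phi-\phi',\quad d=2|\sin(D/2)|,\quad Z=|z|^{1/2},\quad Y=d^{1/2}.$$
On each interval below, a subscript $0$ denotes the initial value, and expectations are conditional on the past at its start. We lift the angles so that $|D_0|\le\pi$. Then $d_0\le|D_0|\le\pi d_0/2$.

*Step 2: Motion without jumps.* Measure elapsed time by $vt_n$, with $v\le1/n$. Both $D$ and $z$ are martingales. By (12) and (15),
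$$\frac{d}{dv}\mathbb ED^2\le c\big(\sqrt n\,\mathbb ED^2+\mathbb Ez^2\big),\qquad\frac d{dv}\mathbb Ez^2\le\mathbb ED^2.$$
Gronwall's inequality gives
$$\mathbb ED^2\le c(d_0^2+vz_0^2),\qquad\mathbb Ez^2\le(1+cv^2)z_0^2+cvd_0^2,$$
and
$$\mathbb E(D-D_0)^2+\mathbb E(z-z_0)^2\le c\sqrt n\,v\,(d_0^2+z_0^2).\tag{16}$$
By Jensen's inequality,
$$\mathbb EZ\le(1+cn^{-2})Z_0+cY_0,\qquad\mathbb EY\le c(Y_0+Z_0).\tag{17}$$

*Step 3: Approximation of a jump.* In one window, $v\le t_n$. Before its jump, (12), (15) and (16) give
$$\|\phi-\phi_0\|_2+\|S-S_0\|_2\le\varepsilon_n,\qquad\|D-D_0\|_2+\|z-z_0\|_2\le\varepsilon_n(d_0+|z_0|).\tag{18}$$
By (13), the arguments of the sines in (9) are $U_i+A_i$ and $U_i+A_i'$, where
$$U_i=\frac{W_i(r)-W_i(r-\Delta)}{R\Delta},\qquad A_i=\frac1{R\Delta}\int_{r-\Delta}^r(a-m(t,S))e_i(\phi)\,dt,$$
and $A_i'$ is defined in the same way from $(S',\phi')$. Put
$$b=\frac1\Delta\int_{r-\Delta}^r(a-m(t,S_0))\,dt,\qquad\alpha_i=\frac{b\,e_i(\phi_0)}R,\qquad\alpha_i'=\frac{b\,e_i(\phi_0')}R.$$
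Since $a\ne\bar\theta$, (15) gives $\gamma\le|b|\le c\le R$.

For a function $f$ with $|f'|,|f''|\le1$, we use the elementary inequality
$$|f(u)-f(u')-f(u_0)+f(u_0')|\le|(u-u')-(u_0-u_0')|+|u_0-u_0'|\,|u-u_0|.\tag{19}$$
The quantity $R[(A_i-A_i')-(\alpha_i-\alpha_i')]$ is the average over the window of
$$\begin{aligned}&(a-m(t,S_0))\,[e_i(\phi)-e_i(\phi')-e_i(\phi_0)+e_i(\phi_0')]\\&\quad-[m(t,S)-m(t,S_0)]\,[e_i(\phi)-e_i(\phi')]-[m(t,S)-m(t,S')]\,e_i(\phi').\end{aligned}$$
Bound the first term by (18) and (19). Bound the second by (14), (18) and the Cauchy–Schwarz inequality. The third is at most $ce^{\sqrt n/2}\sqrt{t_n}\,|z|$ in absolute value. Thus
$$\mathbb E|(A_i-A_i')-(\alpha_i-\alpha_i')|\le\varepsilon_n(d_0+|z_0|).$$
Also $\mathbb E|A_i-\alpha_i|\le\varepsilon_n$, by (14) and (18).

Now apply (19) to the sine. The difference $D_+$ after the jump satisfies
$$\mathbb E|D_+-\bar D|\le\varepsilon_n(d_0+|z_0|),\tag{20}$$
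where
$$\bar D=D_0+\frac12\sum_{i=1}^2\sin\frac{\alpha_i-\alpha_i'}2\,\cos\Big(U_i+\frac{\alpha_i+\alpha_i'}2\Big).$$

*Step 4: Contraction at a jump.* We have $\sum_i(\alpha_i-\alpha_i')^2=b^2d_0^2/R^2$, and hence $|\bar D-D_0|\le d_0/2$. Suppose for the moment that $U_1,U_2$ are independent and uniform modulo $2\pi$. Then $\bar D$ has mean $D_0$ and variance at least $\gamma d_0^2/\sqrt n$.

The function $F(D)=|2\sin(D/2)|^{1/2}$ satisfies $F''\le-\frac14F^{-3}$ on $0<|D|<2\pi$. If $d_0>0$, then $F''\le-\gamma d_0^{-3/2}$ between $D_0$ and $\bar D$. Taylor's formula gives
$$\mathbb EF(\bar D)\le(1-\gamma n^{-1/2})Y_0.$$
The same bound is trivial if $d_0=0$.

The actual $U_i$ are independent Gaussians of variance $4^n/\sqrt n$, independent of the past. Their joint density modulo $2\pi$ is at most $1+\varepsilon_n$ times the uniform density. Moreover, $|F(D_+)-F(\bar D)|\le|D_+-\bar D|^{1/2}$. By (18) and (20), one window therefore gives
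$$\mathbb EY\le(1-\gamma n^{-1/2})Y_0+\varepsilon_n(Y_0+Z_0),\qquad\mathbb EZ\le Z_0+\varepsilon_n(Y_0+Z_0).$$
In particular, $\mathbb E(Y+Z)$ grows by a factor of at most $1+2\varepsilon_n$. Iterating over $n$ windows,
$$\mathbb EY\le e^{-\gamma\sqrt n}Y_0+\varepsilon_n(Y_0+Z_0),\qquad\mathbb EZ\le Z_0+\varepsilon_n(Y_0+Z_0).\tag{21}$$

*Step 5: Iteration.* Combining (17) and (21), a full stage gives
$$\mathbb EY\le n^{-3}(Y_0+Z_0),\qquad\mathbb EZ\le(1+cn^{-2})Z_0+cY_0.$$
Hence
$$\mathbb E(Z+2nY)\le(1+cn^{-2})(Z_0+nY_0).$$
Let $v_n$ be the unconditional expectation of $Z+nY$ at the start of block $n$. That block has $n$ stages, and passing to block $n-1$ multiplies $Z$ by $2^{-1/4}$. Therefore
$$v_{n-1}\le2^{-1/4}(1+cn^{-2})^nv_n\le0.9\,v_n.$$
Since $v_L\le cL$, we obtain $v_j\le cL(0.9)^{L-j}\to0$ for each fixed large $j$. Removing the localization, for every $\eta>0$,
$$\limsup_{L\to\infty}\mathbb P^a\big(\operatorname{dist}(X^L(t_j),X(t_j))>\eta\big)\le\delta_j.$$
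On $[t_j,t]$ the system is locally Lipschitz and nonexplosive, with finitely many continuous jump maps. Its solution is thus continuous in probability in the initial state, uniformly on compact sets. The same bound consequently holds at time $t$. Letting $j\to\infty$ proves the lemma. ∎

*Proof of Theorem 3.* Apply Lemma 2 with $a=0$, which is allowed because $\bar\theta\ne0$. By (11), $W=y$. Each $X^L$ is adapted to $y$, so $X$ is adapted to $y$ under $\mathbb P^0$, and hence under $\mathbb P$. This holds for every $T$. There is therefore a predictable functional $C$, with values in the unit circle, such that almost surely
$$C_t(y)=e(\phi(t-)),\qquad t>0.$$

**(1)** Adjoin a coordinate $\theta$ using the probability
$$\mathbb Q(da,d\omega)=\mu(da)\,\mathbb P^a(d\omega).$$
By (11), $B=y-\theta\int C\,dt$ is Brownian and independent of $\theta$. So $y$ solves the channel equation. Since $\mu(\{\bar\theta\})=0$, Lemma 2 applies for $\mu$-almost every $a$. The processes $X^L$ computed from $(\theta,B)$ therefore converge to $X$ in $\mathbb Q$-probability at each time.

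It follows that $y=\Psi(\theta,B)$ for a measurable map $\Psi$, and that $y$ is adapted to $(\theta,B)$. By (3), every solution has the same joint law with $(\theta,B)$. Every solution thus equals $\Psi(\theta,B)$.

**(2)** Since $\int\mathcal E_T(a)\mu(da)=1$, the law of $(X,I,y)$ is the same under $\mathbb Q$ and $\mathbb P$. By (8) and (10), $S=\int\langle C,dy\rangle$. The posterior law of $\theta$ at time $t$ is therefore $\mathcal E_t(a)\mu(da)$, with mean $m(t,S(t))$. Equation (10) now identifies $I$ as the innovations process.

For bounded measurable $f$, the variable $\mathbb E(f(\theta)\mid\mathcal G_T^y)$ is a function of $S(T)$. By Lemma 1 it is independent of $I$. Conditioning on $\mathcal G_T^I$ gives
$$\mathbb E(f(\theta)\mid\mathcal G_T^I)=\mathbb Ef(\theta).$$

**(3)** If $\theta$ is Gaussian, then $S(r)$ is Gaussian with variance $r(1+\sigma^2r)$, and $\mathbb E\,g(r,S(r))^2$ is the reciprocal of this variance. On an interval $[s,t]$ without jumps, (8) gives
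$$\mathbb E|C_t-C_s|^2\le\int_s^t\frac{dr}{r(1+\sigma^2r)}.$$
Together with Theorem 2, this proves equality in (5) for almost every $t$. ∎

## V. Applications in Communication and Filtering

We now answer Problem 1 for broadcast and distributed filtering problems of the kind studied in [1, Section V].

**Corollary 1.** In each of the following cases there are well-posed unit gains, independent of the pay-off, such that
$$J^F\le J^c,\qquad J^I=J^0.$$

**(1)** The state is a message $\theta$ satisfying Assumptions 2, and $h^i=\lambda_i\theta$ with $\lambda_i\ne0$. The channels are two-dimensional, and $\ell$ is any nonnegative Borel function.

**(2)** The state solves a linear stochastic differential equation with additive noise, bounded deterministic coefficients and Gaussian initial condition. The channels are scalar, $h^i=H^ix$, and each $h^i(0)$ has nonzero mean and variance. The running cost is
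$$\ell(t,x,u)=\tfrac12\langle u,R(t)u\rangle+\langle u,E(t)x+f(t)\rangle+\ell_0(t,x),$$
where $R\ge0$, $\ell_0$ is quadratic in $x$, and all coefficients are bounded.

*Proof.* By (4), it suffices to prove $J^I\ge J^0$.

**(1)** Give receiver $i$ the gain of Theorem 3 for $\lambda_i\theta$. Given $\theta$, the processes $I^1,\dots,I^N$ are independent, since $I^i$ is a function of $(\theta,B^i)$. Each has Wiener law for almost every value of $\theta$. Hence the whole collection is independent of $\theta$. Conditioning on it expresses the cost of any innovations strategy as an average of costs of deterministic strategies.

**(2)** Use the gains of Theorem 1. If $u^i$ is adapted to $I^i$, then $u_t^i$ is uncorrelated with $x(t)$. The mean strategy $\bar u=\mathbb Eu$ is admissible by convexity, and
$$J(u)=J(\bar u)+\frac12\,\mathbb E\int_0^T\langle u-\bar u,R(u-\bar u)\rangle\,dt\ge J^0.\qquad∎$$

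**Remark 1.** In case (1), the proof shows that pooling all innovations, including their future values, does not help.

**Remark 2.** Take one receiver with $h=\theta\sim N(\bar\theta,\sigma^2)$, where $\bar\theta\ne0$ and $\sigma>0$. For $\ell=(u-\theta)^2$ and unconstrained actions,
$$J^F=\log(1+\sigma^2T),\qquad J^I=\sigma^2T.$$
The ratio is unbounded, although the channel is well posed and its error covariance is the deterministic Kalman covariance.

## VI. Conclusions and Future Work

The equivalence of feedback and innovations strategies in [1] does not extend to bounded, well-posed channels with measurable path-dependent gains. In that class, the trivial bound $J^I\le J^0$ is attained. For Gaussian messages with nonzero mean in two-dimensional channels, (5) gives the exact minimum variation of a unit gain that makes the innovations independent of the message.

The following questions remain open here.

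**(F1)** Does Theorem 3 hold for centered messages? Our proof needs $\bar\theta\ne0$ to recover the gain from the observations. An arbitrarily small offset at the transmitter restores this condition.

**(F2)** Can a well-posed scalar channel hide a Gaussian message? By (5), a unit gain doing so must satisfy $\kappa(t)=\infty$ almost everywhere.

**(F3)** Is exact independence possible with a nonzero gain that depends only on time and the current observation?
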